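# Convergence in the Degree Price Network Creation Game Can Take $2^{n^{3/2-o(1)}}$ Moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the degree price network creation game of Chauhan, Lenzner, Melnichenko and Molitor, the price of an edge is the number of other edges at its target. Improving moves are known to cycle in this game. This leaves open whether best responses, or a well-chosen order of moves, lead quickly to an equilibrium.

We show that they need not. For every $\varepsilon>0$ and all large $n$, there is an $n$-agent network from which improving moves always reach an equilibrium, but only after at least $2^{n^{3/2-\varepsilon}}$ moves. For best responses the exponent $3/2$ is optimal: if they can reach an equilibrium at all, they can do so in $2^{O(n^{3/2}\log n)}$ moves. The construction also shows that the game is not weakly acyclic and that deciding whether an equilibrium is reachable is PSPACE-complete. The results hold for the unrestricted game and for every $k$-local version with $k\ge2$. As in the original model, one move may change several edges.

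## 1 Introduction

Network creation games explain the shape of a network as an equilibrium among selfish agents. Such an explanation is convincing only if the agents can find an equilibrium. Chauhan et al. [3] proposed a parameter-free game in which links to popular nodes are expensive, and proved that its equilibria are within a constant factor of optimal. We determine, up to lower-order terms in the exponent, how many best responses may be needed to reach one.

### 1.1 Model and Notation

In the *degNCG*, each of $n$ agents $u$ buys undirected edges to a set $S_u$ of other agents. As in [3], there are no multi-edges, so every edge has one owner. In the resulting network $G$,
$$cost_u=\sum_{v\in S_u}(\deg_G(v)-1)+\sum_{w}d_G(u,w).$$
An *improving move* replaces $S_u$ by a set of strictly smaller cost. It is a *best response move* if the new set has minimum cost among those available. In the $k$-local game, new edges must go to nodes at current distance at most $k$. A network without improving moves is an *equilibrium*. Statements about the *deg($k$)NCG* refer to the unrestricted game and to every $k\ge 2$.

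A finite or infinite sequence of networks is *forced* if the following holds in the unrestricted game. The last network, if there is one, is an equilibrium. Every other network admits exactly one improving move, counted over all agents, and this move is 2-local and yields the next network. Every activation scheme in the deg($k$)NCG must follow such a sequence, and all its moves are best responses.

A *short cycle* has length 3 or 4. A graph is *2-degenerate* if it can be deleted node by node, always removing a node of degree at most 2.

### 1.2 Related Work

The game is a variant of the model of Fabrikant et al. [6]. Chauhan et al. [3, Section 4.1] give a cycle of six improving moves and point out that it is not a best response cycle. Their polynomial convergence bounds concern the version in which edges cannot be removed. We know of no earlier bound on the convergence time of the full game.

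For uniform edge prices, best response cycles were found by Kawald and Lenzner [10] and, under locality, by Cord-Landwehr and Lenzner [4]. The former also show that best responses may be unable to reach an equilibrium in an asymmetric swap game. Unavoidable exponential convergence times are known for congestion games [8]. Simulating space-bounded machines by game dynamics is also an established method [7].

Our packing of gadgets uses the spheres of Behrend [1] and a quadratic identity of Ruzsa [11], in the graph form given by Timmons and Verstraëte [13]. Coefficients with square products are used for the related problem of girth-five hypergraphs by Haymaker, Tait and Timmons [9]. Section 3.4 builds on the classical polarity graphs [2, 5].

### 1.3 Our Contribution

Consider the $n$-agent networks from which best response moves can reach an equilibrium. We prove that the largest number of moves required is $2^{n^{3/2\pm o(1)}}$ (Theorems 1 and 3). The lower bound is a forced sequence, so no scheduling or tie-breaking rule avoids it. We also obtain a forced best response cycle (Theorem 4) and PSPACE-completeness (Theorem 5).

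The proof starts from the observation that degree prices cancel most of the distance cost. What remains is a reward for edges, together with penalties for short cycles and for distances above 3. We use short cycles to simulate a machine. A simulation with separate agents for each tape cell would store only $O(n)$ bits. We therefore fold $n^{3/2-\varepsilon}$ cells onto $n$ agents without creating new short cycles. Finally, we make every unintended purchase unprofitable.

## 2 Analysis of Best Responses

Fix an agent $u$, and let $I$ be the set of agents who own an edge to $u$. Let $N[\cdot]$ denote closed neighborhoods in $G-u$. For a strategy $S$ and $v\notin I\cup S$, put
$$load(v\mid S)=\bigl|N[v]\cap N[I\cup S]\bigr|,\qquad val(S)=2|S|-\sum_{x\in S}|N[x]|+\bigl|N[S]\setminus N[I]\bigr|.$$
Loads are nondecreasing in $S$, and
$$val(S\cup\{v\})=val(S)+2-load(v\mid S).\tag{1}$$
Let $far(S)=\sum_w\max\{0,d(u,w)-3\}$, with distances measured when $u$ plays $S$.

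**Lemma 1.** *The cost of $S$ is $far(S)-val(S)$ plus a term independent of $S$.*

*Proof.* The edge cost is $\sum_{v\in S}(|N[v]|-1)$. The distance cost is $3(n-1)-|I\cup S|-|N[I\cup S]|+far(S)$. Add the two. ∎

Every element of $N[v]\cap N[v']$ closes a short cycle with $uv$ and $uv'$. Hence the load of an existing edge, given the others, is at most the number of 4-cycles through it plus twice the number of triangles through it.

We begin with the upper bound. Its charging of edges to disjoint sets follows [6] and [3, Lemma 4].

**Theorem 1.** *In the deg($k$)NCG, best response moves can reach at most $2^{O(n^{3/2}\log n)}$ networks from any initial network. If one of these is an equilibrium, it can be reached within this many moves.*

*Proof.* After a best response move, the mover $u$ has finite cost and no profitable deletion. We claim that she pays at most $3n$ for her edges.

The edges $uv$ of load 0 have disjoint sets $N[v]$, so they cost at most $n$ in total. If $uv$ has positive load, then $d(u,v)\le3$ after its deletion. So distances from $u$ grow by at most 2, and only for nodes all of whose shortest paths start with $uv$. These node sets are disjoint for different $v$. Thus the edges of positive load cost at most $2n$.

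In a reachable network, consider the edges owned by agents who have already moved. Let $i_v$ of them have target $v$, and order their owners by the time of their last move. At that time the $j$-th owner paid at least $j-1$ for her edge to $v$. Hence $\sum_v\binom{i_v}2\le3n^2$, and by convexity $\sum_v i_v=O(n^{3/2})$.

The network is determined by these edges and the set of agents who have moved, which gives the count. A shortest sequence to an equilibrium repeats no network. ∎

## 3 Forcing the Dynamics

A *machine* is a finite control that moves clockwise around a circular tape of length $\ell$. Let $\Sigma$ be its set of pairs (state, scanned symbol), some of which are *halting*. Let $f$ give the next state and $g$ the symbol written. The run $x_1,x_2,\ldots\in\Sigma$ satisfies
$$x_t=(f(x_{t-1}),g(x_{t-\ell}))\qquad(t>\ell).$$
We consider only runs that do not halt in the first sweep. This section proves the following theorem. Implied constants may depend on the machine and on $d$.

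**Theorem 2.** *Fix a machine and an integer $d\ge3$. For all large $n$ there is an $\ell=\Omega(n^{(3d-2)/(2d+3)})$ with the following property. From a tape of length $\ell$ one can compute, in time polynomial in $n$, an $n$-agent network that starts a forced sequence. The sequence is finite if and only if the machine halts. It has at least one move for each step after the first sweep.*

### 3.1 A Ring of Switches

Take $L\ge10$ *cells*, indexed modulo $L$. Cell $i$ has six *switches* $u_i^0,\dots,u_i^5$, and $u_i^0$ is its *leader*. A switch holds a value in $\Sigma\cup\{\bot\}$ and is *blank* if it holds $\bot$. Along an *arc* $a\to u$, the value of $a$ *vetoes* some values of $u$.

For $h\ge1$, the switch $u_i^{h-1}$ vetoes all values of $u_i^h$ except its own. The leader $u_i^0$ has four incoming arcs.

- If $u_{i-2}^2$ holds $x\in\Sigma$, it vetoes the elements of $\Sigma$ whose state is not $f(x)$.
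- If $u_{i+1}^3$ holds $x\in\Sigma$, it vetoes the elements of $\Sigma$ whose symbol is not $g(x)$.
- If $u_i^4$ holds $x\in\Sigma$, it vetoes $\Sigma\setminus\{x\}$.
- If $u_{i-1}^5$ holds a non-halting element of $\Sigma$, it vetoes all of $\Sigma$. Otherwise it vetoes $\bot$.

The first three veto nothing when blank.

The arcs form a simple graph without short cycles. Indeed, every cycle contains a leader, leaders have mutual distance at least 3, and a cycle with only one leader is $u_i^0\cdots u_i^4$. The graph is also 2-degenerate: delete $u_i^1,\dots,u_i^5$ in this order in every cell.

Now let $L=2\ell+1$. Initially all switches of cell $2j$ hold $x_j$, for $1\le j\le\ell$, and the other cells are blank. An *update* replaces a vetoed value by an unvetoed one.

**Lemma 2.** *At all times each switch has exactly one unvetoed value. At most one switch holds a vetoed value, and exactly one arc vetoes it. Every update is to or from $\bot$. The updates stop if and only if the machine halts, and there is at least one for each step after the first sweep.*

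*Proof.* A non-leader always has exactly one unvetoed value. For leader $i$ we use two observations.

(a) If $u_{i-1}^5$ holds a non-halting element of $\Sigma$, only $\bot$ is unvetoed.

(b) Otherwise, if $u_i^4$ holds some $x\in\Sigma$ that the first two arcs do not veto, only $x$ is unvetoed.

Initially these observations fix every leader at its current value, except leader 1. Its value $\bot$ is vetoed once, and its only unvetoed value is $(f(x_\ell),g(x_1))=x_{\ell+1}$. This value now passes through the six switches of cell 1, one at a time. Leaders 3 and 0 stay fixed by (a), and $x_{\ell+1}$ remains the only unvetoed value of leader 1.

If $x_{\ell+1}$ is halting, no further update is possible. Otherwise the update of $u_1^5$ vetoes the value of leader 2 exactly once, and $\bot$ passes through cell 2. Meanwhile leaders 4 and 1 stay fixed by (b), and leader 2 by (a). We arrive at the initial position for $x_2,\dots,x_{\ell+1}$, rotated by two cells, and the lemma follows by induction. ∎

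### 3.2 From Switches to Agents

We define a graph $\Gamma_L$ that contains the switches as nodes. Fix a large constant $r>3(|\Sigma|+1)$. For each switch $u$ and value $\sigma$, create a set $S(u,\sigma)$ of $r$ *targets* $(u,\sigma,j)$, $1\le j\le r$. Each is joined to $u$ by an *optional* edge. All other edges are *fixed* and have a specified owner.

1. For $\sigma\ne\bot$, the target $(u,\sigma,j)$ owns an edge to $(u,\bot,j)$. The targets of $u$ thus form $r$ *stars*.
2. For each arc $a\to u$, the switch $a$ owns $au$. For each value $\sigma$, choose a *receiver* $v\in S(u,\sigma)$ and add a node $z$ that owns $za$ and $zv$. For each value $\sigma'$ of $a$ that vetoes $\sigma$, choose a *sender* $b\in S(a,\sigma')$, which owns $bv$. Each choice uses a star not used before.
3. Every other target $x$ of $u$ is a *dummy*. It gets a path $uyy'x$ whose edges are owned by the new nodes $y,y'$.
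4. Consider two targets of $u$ that have different values, lie in different stars, and are not senders to the same receiver. They get a new common neighbor, a *connector*, which owns both its edges.

We make the same choices in every cell. Each node belongs to the cell of its switch, with $z$ in the cell of $u$. Then cells have constant size, and every edge spans at most two steps around the ring.

**Lemma 3.** *The graph $\Gamma_L$ is 2-degenerate. Each of its short cycles is of one of three kinds:*

*(i) it contains optional edges from one switch to targets of two different values;*

*(ii) it is the cycle $uyy'x$ of a dummy;*

*(iii) it is a 4-cycle with opposite corners $a,v$ as in item 2, whose other corners are among $z$, $u$ and the senders to $v$.*

*Proof.* Delete, in this order, the connectors, the nodes $y,y'$, the dummy leaves of stars, the dummy centers, the senders and nodes $z$, and the receivers. Each has degree at most 2 when deleted, and only the graph of arcs remains.

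Classify a short cycle by its first deleted node. The neighbors of a connector are non-adjacent, and their only other common neighbor is their switch. This gives (i). The nodes $y,y'$ give (ii). A common neighbor of a switch and one of its targets lies in that target's star, so dummies give (i). Senders and nodes $z$ give (iii). Receivers have degree 1 when deleted. ∎

An ordered pair $(u,v)$ is *shielded* by a set of owned edges if the set contains three paths $u\,x_i\,x_i'\,v$ such that $x_i$ owns $x_iu$ and the $x_i'$ are distinct.

A *realization* of $\Gamma_L$ is a simple graph $P$ with a homomorphism $\pi:\Gamma_L\to P$ that is injective on edges. The edges outside the image are called *frame edges* and have specified owners. We require:

- **(F1)** No switch is identified with a non-switch, and images of switches own no frame edges.
- **(F2)** Every short cycle of $P$ is the image of a short cycle of $\Gamma_L$ or a triangle of frame edges.
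- **(F3)** The frame edges shield every ordered pair of distinct non-adjacent nodes.

Given values of the switches, let $H\subseteq\Gamma_L$ consist of the fixed edges and, for each switch $u$ with value $\sigma$, the edges to $S(u,\sigma)$, owned by $u$. The corresponding network $G$ consists of $\pi(H)$ and the frame edges.

**Lemma 4.** *In every realization, the updates of Lemma 2 yield a forced sequence.*

*Proof.* The ends of an optional edge are joined by a fixed path of length 3, namely $uyy'x$, $uazv$ or $azvb$. With (F3), every network of the sequence therefore has diameter at most 3. By Lemma 1, an improving move must increase $val$. Conversely, a move to the next network is improving if it increases $val$.

By (F3) and (1), each purchase outside $P$ lowers $val$ by at least 1. It remains to study strategies inside $P$.

Divide the edges of $P$ at an agent into groups: the frame edges, and one group for each preimage of the agent. By (F2), the sets $N[v]$ from different groups are disjoint, so $val$ is a sum over the groups. Also by (F2), the loads in the group of a preimage equal the loads of that preimage in $H$. We treat each kind of group in turn.

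*Frame edges.* Each lies on no 4-cycle, and hence on at most one triangle. Its load is at most 2, so deletions do not increase $val$.

*Non-switches that cannot add an edge.* In $H$, the corners $a,v$ of Lemma 3(iii) have at most three common neighbors. So an edge owned by a non-switch lies on no triangle and on at most two 4-cycles of $H$. Again deletions do not increase $val$.

*A target $x$ whose optional edge $xu$ is absent.* Let $S$ be its current strategy. Its edges lie on no short cycle of $H$, so $val(S)=2|S|$. Only $S\cup\{u\}$ could be better. However, $load(u\mid S)\ge2$. This load counts the bought target in the star of $x$, and the neighbor of $u$ on the fixed path of length 3 to $x$.

*A switch $u$.* The edge of an outgoing arc has load exactly 1, whatever else $u$ buys. By Lemma 3, the only node counted is the currently bought receiver of that arc. Thus each such edge adds 1 to $val$, and it remains to compare sets of targets.

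Suppose first that all chosen targets have the same value $\sigma$. A dummy has load 1, from $y'$. A sender has load 1, from its receiver. A receiver has load 1, from $z$, plus 1 exactly when its arc vetoes $\sigma$. Consequently
$$val(S(u,\sigma))=r-\#\{\text{arcs that veto }\sigma\},$$
and proper subsets have value at most $r-1$.

Now suppose that several values occur, the most frequent one $i$ times. Every target has load at least 1. If $i\le3$, then $val\le3(|\Sigma|+1)<r$. If $i\ge4$, add these $i$ targets first. Every further target has connectors to at least $i-2\ge2$ of them, and so has load at least 3. Again $val\le r-1$.

Hence the unique maximizer in the group of a switch keeps the outgoing arcs and buys $S(u,\sigma)$ for the unvetoed value $\sigma$. By Lemma 2, every switch is at its maximum, except that the switch due for an update is exactly 1 below it. By (F1), an image of a switch has choices only in groups of switches. So the update is the only improving move, and there is none once the updates stop. The update is 2-local because it exchanges the centers of the stars for leaves, or leaves for centers. ∎

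### 3.3 Folding the Ring

We next fit a long ring onto few nodes. Let $\Theta=\Gamma_{10}$, and call its nodes *types*.

**Lemma 5.** *There are positive integers $\lambda_\tau$, one for each type, such that $|\lambda_\tau-\lambda_{\tau'}|$ is a square for adjacent types, and $\lambda_{\tau_1}+\lambda_{\tau_3}=\lambda_{\tau_2}+\lambda_{\tau_4}$ only if $\{\tau_1,\tau_3\}=\{\tau_2,\tau_4\}$.*

*Proof.* Choose rational labels in an order in which each type has at most two earlier neighbors. If their labels are $\lambda,\lambda'$, then for every rational $h\ne0$,
$$\lambda+\tfrac14\Bigl(h+\tfrac{\lambda'-\lambda}h\Bigr)^2=\lambda'+\tfrac14\Bigl(h-\tfrac{\lambda'-\lambda}h\Bigr)^2 .$$
So there are infinitely many candidates, as there are with fewer earlier neighbors. Only finitely many violate the condition on sums. Finally, multiply all labels by a suitable square and translate them. ∎

Let $C$ be a positive common multiple of the nonzero differences of labels. Put $R=\lfloor n^{1/(2d+3)}\rfloor$, and take a prime $p\equiv3\pmod4$ in $[R^{d+2},2R^{d+2}]$. By pigeonhole, there is a $\rho\le R^2$ such that
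$$B=\{\mathbf b\in\mathbb Z^d:\|\mathbf b\|^2=\rho\}$$
has size $\Omega(R^{d-2})$. No line contains three points of $B$.

For $\mathbf x\in\mathbb Z^d$ write $\bar{\mathbf x}=\sum_i x_i(KR)^{i-1}\in\mathbb F_p$, where $K$ is a large constant. All vectors below are combinations of boundedly many elements of $B$ with bounded integer coefficients. For such a vector, $\bar{\mathbf x}$ is represented by an integer of size $O(R^d)$, and $\bar{\mathbf x}=0$ implies $\mathbf x=0$.

The nodes of $\Gamma_{10p}$ are pairs $(\tau,j)$ with $j\in\mathbb F_p$. An edge $\tau\tau'$ of $\Theta$ gives the edges from $(\tau,j)$ to $(\tau',j+\omega)$, where $\omega=\omega(\tau,\tau')\in\{0,\pm1\}$. A closed walk of length at most 4 cannot go around $\Theta$, so the sum of $\omega$ along it is zero.

For each $(\mathbf a,\mathbf b)\in B^2$, form a *copy* of $\Gamma_{10p}$ by mapping $(\tau,j)$ to the node of type $\tau$ with coordinates
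$$(s,t)=\bigl(\bar{\mathbf a}+\lambda_\tau\bar{\mathbf b},\ j+C\lambda_\tau\bar{\mathbf b}^2\bigr).$$
Nodes with equal type and coordinates are identified. A node together with the *parameter* $\mathbf b$ determines the copy. Along an edge from type $\tau$ to type $\tau'$, with $c=\lambda_{\tau'}-\lambda_\tau$ and $\mu=C/c$, we have
$$s'-s=c\,\bar{\mathbf b},\qquad t'-t=Cc\,\bar{\mathbf b}^2+\omega=\mu(s'-s)^2+\omega.\tag2$$

**Lemma 6.** *Two nodes of different types share at most one copy. If three nodes of different types pairwise share a copy, it is the same copy. Every short cycle in the union of the copies lies in one copy.*

*Proof.* The first equation of (2) holds for any two nodes of a copy, and determines $\mathbf b$ when their types differ. Three nodes as in the statement give $\sum_{i=1}^3 c_i\mathbf b_i=0$ with nonzero $c_i$ of sum zero. So the $\mathbf b_i$ are collinear. Two of them coincide, and then all three do. This also covers triangles.

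Consider a 4-cycle with types $\tau_1,\dots,\tau_4$ in cyclic order. Its two paths from the first node to the third have label differences $c_1,c_2$ and $c_3,c_4$, and parameters $\mathbf b_1,\mathbf b_2$ and $\mathbf b_3,\mathbf b_4$. We have $c_1+c_2=c_3+c_4$, and (2) gives
$$c_1\mathbf b_1+c_2\mathbf b_2=c_3\mathbf b_3+c_4\mathbf b_4,\qquad c_1\bar{\mathbf b}_1^2+c_2\bar{\mathbf b}_2^2=c_3\bar{\mathbf b}_3^2+c_4\bar{\mathbf b}_4^2.\tag3$$

If $\tau_1=\tau_3$ and $\tau_2=\tau_4$, then $c_1=-c_2=c_3=-c_4$. Now (3) gives $\mathbf b_1=\mathbf b_2$ or $\mathbf b_1=\mathbf b_3$, so two nodes of the cycle coincide. We may therefore assume $\tau_1\ne\tau_3$, that is, $c_1+c_2\ne0$.

Following Ruzsa, multiply the second equation by $c_1+c_2$ and subtract the square of the first, taken in $\mathbb F_p$. This gives
$$c_1c_2(\bar{\mathbf b}_1-\bar{\mathbf b}_2)^2=c_3c_4(\bar{\mathbf b}_3-\bar{\mathbf b}_4)^2.$$
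Write $|c_1c_2|=h^2$ and $|c_3c_4|=h'^2$. Since $-1$ is not a square in $\mathbb F_p$, we obtain $h(\mathbf b_1-\mathbf b_2)=\pm h'(\mathbf b_3-\mathbf b_4)$, with both sides zero if the two products have opposite signs.

If both sides are zero, (3) shows that all four parameters agree, as required. Otherwise the lines $\mathbf b_1\mathbf b_2$ and $\mathbf b_3\mathbf b_4$ are parallel, and by (3) they share a point. Hence $\{\mathbf b_1,\mathbf b_2\}=\{\mathbf b_3,\mathbf b_4\}$. If $\mathbf b_1=\mathbf b_3$, then $c_1=c_3$, and the second and fourth nodes coincide. If $\mathbf b_1=\mathbf b_4$, then $c_1=c_4$, contrary to Lemma 5. ∎

We now join the copies into one ring. Let
$$L=(10p+10)|B|^2+1=\Omega(R^{3d-2}).\tag4$$
Cut $\Gamma_L$ into $|B|^2$ segments of $10p$ cells, separated by stretches of 10 cells (one stretch has 11). Let $\pi$ map each segment into its own copy, and map the nodes of the stretches to distinct new nodes. By Lemma 6, $\pi$ is injective on edges.

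In each copy, the $O(1)$ edges that wrap around from its end to its beginning are unused. Call them *spare*. Join the ends of every spare edge by three new paths of length 3, with edges owned by the inner nodes. These paths shield the pair in both directions.

Let $Z$ be the resulting graph, including the spare edges. Call the nodes of the copies *packed* and all other nodes *private*.

**Lemma 7.** *Without its spare edges, $Z$ has no short cycles except images of short cycles of $\Gamma_L$. Moreover, $Z$ can be partitioned into $O(1)$ independent **classes**, each identified with a set of points $(s,t)\in\mathbb F_p^2$ with $|s|=O(R^d)$, so that the following hold.*

*(Z1) If two nodes $(s,t),(\tilde s,\tilde t)$ of a class have a common neighbor, then $s\neq\tilde s$. Their **slope** $(t-\tilde t)/(s-\tilde s)$ is represented by an integer of size $O(R^d)$.*

*(Z2) For distinct classes $X,Y$, the non-adjacent pairs in $X\times Y$ form a union of $(\log n)^{O(1)}$ sets. Each set is a **rectangle** $A\times A'$ or a **parabola set** $\{t'-t\ne\mu(s'-s)^2+\omega\}$, where $\mu\neq0$ is a bounded integer.*

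*Proof.* Consider a short cycle without spare edges. It cannot use a shielding path. If all its nodes are packed, apply Lemma 6. If all are private, there is nothing to prove.

Otherwise, note that the cycle is too short to cross a stretch. So each maximal private subpath is attached at one end of one segment, either to a single node or to two nodes of different types. The at most three packed nodes of the cycle therefore have different types and pairwise share a copy. By Lemma 6, all edges of the cycle at these nodes come from the same segment. Since $\pi$ is injective on a segment, the cycle lifts to $\Gamma_L$.

The packed nodes of each type form a class. A packed node has $j\in\{0,-1\}$ in at most four copies, because $t$ and $j$ determine $\mathbf b$ up to sign. So it has $O(1)$ private neighbors. Private nodes have bounded degree. Greedy coloring thus splits them into $O(1)$ independent classes in which no two nodes have a common neighbor. There are only $O(R^{2d})$ private nodes, so we can give them distinct coordinates in the required range.

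For (Z1), the two nodes must be packed. Their common neighbor is packed as well, since the packed neighbors of a private node have different types. By (2), the slope is $\mu(2s'-s-\tilde s)$.

For (Z2), suppose first that $Y$ is private. Each $x\in X$ has at most one neighbor in $Y$. Give binary names to the nodes of $Y$ and to "no neighbor". Then $x,y$ are non-adjacent exactly when the name of $x$'s neighbor differs from that of $y$ in some bit. This gives $O(\log n)$ rectangles.

Two packed classes of non-adjacent types need one rectangle. For adjacent types $\tau,\tau'$, let $\mathbf s,\mathbf s'$ be the vectors encoded by $s,s'$. Two nodes are adjacent exactly when $t'-t=\mu(s'-s)^2+\omega$ and both
$$\mathbf s'-\mathbf s\qquad\text{and}\qquad\lambda_{\tau'}\mathbf s-\lambda_\tau\mathbf s'$$
are divisible by $c$ and have squared norm $c^2\rho$.

Failure of the equation defines a parabola set. Failure of divisibility is visible modulo $c$. A wrong squared norm is off by $O(R^2)$, so it is visible modulo some integer of size $O(\log n)$. Fixing the modulus and the residues of $\mathbf s$ and $\mathbf s'$ gives $(\log n)^{O(1)}$ rectangles. ∎

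### 3.4 Shielding the Remaining Pairs

It remains to obtain (F3). We first solve a similar problem with a polynomial loss in size. We then apply that solution only to a pattern of polylogarithmic size.

**Lemma 8.** *Every graph $Q_0$ with $m$ vertices is an induced subgraph of a graph $Q$ with $O(m^6)$ vertices such that:*

*(i) every short cycle lies in $Q_0$ or is a triangle of new edges;*

*(ii) any two non-adjacent vertices, possibly equal, are joined by five walks of length 3 with new inner vertices and distinct middle edges.*

*Proof.* Let $q=\Theta(m^3)$ be a sufficiently large power of 2. Add isolated vertices to $Q_0$ and identify the resulting vertex set with $\mathbb F_q\setminus\{0\}$. Call these vertices *hubs*. We add *points* $(s,t)$, each adjacent to its hub $s$. Two points are adjacent when $t+t'=ss'$. In characteristic 2 this creates no loops.

For each added hub, take all $q$ points. For each non-adjacent pair $s,s'$ of original hubs, including $s=s'$, take $m+11$ pairs of points $(s,t),(s',ss'+t)$. Choose them distinct from, and non-adjacent to, all points of original hubs chosen earlier. This is possible because each of the $O(m^3)$ earlier points excludes at most four values of $t$.

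In the graph of new edges, any two vertices have at most one common neighbor, and distinct hubs have none. No edge joins the points of two adjacent hubs. This proves (i).

For (ii) it suffices to find ten walks, since an edge is the middle of at most two. For two hubs they exist by construction. A hub $s$ reaches a point $(s',t')$ with $s'\neq s$ through $(s,t)$ and a point of the hub $(t+t')/(s+s')$. For at least ten of the available $t$, this is an added hub.

For non-adjacent points $(s,t),(s',t')$, a walk through points of added hubs $\xi,\xi'$ exists whenever
$$(\xi+s')(\xi'+s)=ss'+t+t'.$$
The right side is nonzero, so there are at least $q-1-2(m+1)\ge10$ such walks. ∎

We use a standard consequence of Weil's bound for Kloosterman sums (see [12]): *for $\delta\in\mathbb F_p\setminus\{0\}$ and intervals $J,J'\subseteq\mathbb F_p$, the number of solutions of $xy=\delta$ in $J\times J'$ is*
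$$|J||J'|/p+O(p^{1/2+o(1)}).\tag5$$

**Lemma 9.** *For large $n$ and $L$ as in (4), the graph $\Gamma_L$ has a realization with exactly $n$ nodes. It can be computed in polynomial time.*

*Proof.* Reserve one more class for isolated padding nodes. Its pairs with any other class form a rectangle.

*The pattern.* Start $Q_0$ as a complete graph on the classes. All further vertices are called *blocks*. A block may be *attached* to a subset of one class, and is then adjacent to that class.

- For each parabola set in $X\times Y$, add a path $X\alpha\beta Y$. Attach $\alpha$ to all of $X$ and $\beta$ to all of $Y$.
- For each rectangle $A\times A'\subseteq X\times Y$, attach five new blocks to each of $A$, $X\setminus A$, $A'$ and $Y\setminus A'$. Add a perfect matching between the blocks of $A$ and those of $A'$. Join each block of $A$ to each block of $X\setminus A$ through a separate new block. Do the same for $A'$ and $Y\setminus A'$.

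Apply Lemma 8 to obtain $Q$. Its new vertices are also blocks, and those adjacent to a class are attached to the whole class. There are $T=(\log n)^{O(1)}$ blocks.

Replace each block by a copy of $\{1,\dots,w\}\times\mathbb F_p$, where $w=\lfloor(n-|V(Z)|)/(Tp)\rfloor$. Fewer than $Tp$ padding nodes bring the total to $n$. Since $|V(Z)|=O(R^dp)=o(n)$,
$$w=R^{d+1-o(1)},\qquad w/p=O(1/R),\qquad n\le p^2 .$$

*The links.* For each edge $\alpha\beta$ of $Q$ that involves a block, join $(s,t)\in\alpha$ to $(s',t')\in\beta$ when
$$t+t'=(s+\gamma_{\beta\alpha})(s'+\gamma_{\alpha\beta})+\kappa_{\alpha\beta}.\tag6$$
Call this bipartite graph a *link*. At a class, only nodes of the attachment set take part. The parameters are independent and uniform in $\mathbb F_p$.

The path $X\alpha\beta Y$ of a parabola set is treated differently. Denote nodes along it by $(s,t),(s_1,t_1),(s_2,t_2),(s',t')$. Choose independent uniform $\gamma,\gamma'$, and write $\xi=s_1+\gamma$ and $\xi'=s_2+\gamma'$. Its three links are
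$$t+\mu s^2+\omega+t_1=2\mu s\xi,\qquad t_1+t_2=\xi\xi',\qquad t_2+\mu s'^2-t'=s'\xi'.$$
Eliminating $t_1,t_2$, we see that the paths through these links correspond to the solutions of
$$(\xi-s')(\xi'-2\mu s)=t'-t-\mu(s'-s)^2-\omega.\tag7$$

An edge between a block and a class is owned by its end in the block. Every other link edge gets an independent, uniformly random owner.

*Short cycles.* Take two nodes of $\alpha$ with a common neighbor in the link (6). Their first coordinates differ, and their slope is $s'+\gamma_{\alpha\beta}$. The slope determines that neighbor, and it lies in an interval of length $O(w)$ around $\gamma_{\alpha\beta}$.

The same holds for the special links. Their intervals are centered at $2\mu\gamma$ in $X$, at $0$ and $\gamma'$ in $\alpha$, at $\gamma$ and $0$ in $\beta$, and at $-\gamma'$ in $Y$. At each class, also reserve an interval around $0$ for the slopes in (Z1).

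With probability $1-O(T^3w/p)=1-o(1)$, the intervals at each vertex of $Q$ are pairwise disjoint. Assume this. Then the left side of (7) never vanishes. So the path $X\alpha\beta Y$ joins only pairs in its parabola set.

Consider a short cycle that contains a link edge. By the disjointness of the intervals, no two of its nodes lie in the same class or block. It therefore projects to a short cycle of $Q$ through a block. In $Q_0$ there are only two kinds of such cycles.

- A cycle $X\alpha\beta Y$ would require an edge of $Z$ inside a rectangle or a parabola set.
- A cycle through one class $X$ and three blocks would require a node in both $A$ and $X\setminus A$.

Both are impossible. By Lemma 8(i), the cycle is a triangle of link edges.

*Shielding.* Let $u,v$ be distinct and non-adjacent. The neighbors of a node in a block, if there are any, form a *line* $\{(s,ms+h):1\le s\le w\}$. Suppose $u$ has a line in $\alpha$, and $v$ has a line in an adjacent block $\beta$. The paths from $u$ to $v$ through $\alpha,\beta$ then correspond to the solutions of an equation
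$$(s_1-e)(s_2-e')=\delta,\qquad 1\le s_1,s_2\le w .$$
If $\delta\ne0$, then (5) gives at least $R$ solutions, because $w^2/p=R^{d-o(1)}$ and $d\ge3$. These paths have distinct second nodes and distinct third nodes. We find such blocks $\alpha,\beta$ in three cases.

1. The pair lies in a parabola set. Then $\delta\neq0$ by (7).
2. One of the nodes, say $v=(s,t)$, lies in a block $\alpha$ in which $u$ has a line with coefficients $m,h$. Let $\beta$ be any block adjacent to $\alpha$; Lemma 8(ii) provides one. Substitution gives $\delta=ms+h-t$, which is nonzero because $u,v$ are non-adjacent.
3. Otherwise there are five suitable walks in $Q$. If the two vertices of $Q$ are equal or non-adjacent, use Lemma 8(ii). If they are different classes, use the matching of a rectangle containing the pair. If they are a class and a block whose attachment set misses the class node, go through the five blocks attached to the complement.

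In the third case the five middle edges are distinct, and none is an end edge of any of the five walks. Each contributes its own additive parameter $\kappa$. The five values of $\delta$ are therefore independent and uniform. The probability that all five vanish for some pair is at most $n^2p^{-5}=o(1)$.

So, with probability $1-o(1)$, every ordered non-adjacent pair $(u,v)$ has $R$ paths as above. Their first edges are owned by their second nodes independently, each with probability at least $1/2$. The probability that some pair has fewer than three such paths is at most $n^2R^22^{-R}=o(1)$.

*The realization.* Fix a successful choice and delete the spare edges. Their ends are shielded by the paths added in Section 3.3, so (F3) holds. Lemma 7 and the analysis of short cycles give (F2). Only nodes of equal type are identified, and no node in the image of $\pi$ owns a frame edge, so (F1) holds.

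Finally, fix the parameters $\gamma$, then the parameters $\kappa$, then the owners, by the method of conditional expectations. There are polynomially many bad events. They are overlaps of two intervals, systems of five linear equations, and binomial tails. Their conditional probabilities are computable in polynomial time. ∎

Theorem 2 follows from Lemmas 2, 4 and 9, with $\ell=(L-1)/2$.

## 4 Dynamics and Hardness

We apply Theorem 2 to three machines. The first gives the lower bound that complements Theorem 1.

**Theorem 3.** *For every $\varepsilon>0$ and all large $n$, there is an $n$-agent network from which improving response dynamics in the deg($k$)NCG converge, but only after at least $2^{n^{3/2-\varepsilon}}$ moves. The sequence of moves is forced.*

*Proof.* Let the tape hold a marker and $\ell-1$ zero bits. The machine adds 1 in each sweep and halts on overflow. It takes $2^{\Omega(\ell)}$ steps. Apply Theorem 2 with $d$ so large that $(3d-2)/(2d+3)>3/2-\varepsilon$. ∎

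A game is *weakly acyclic* if some sequence of improving moves leads from every initial state to an equilibrium.

**Theorem 4.** *For all large $n$, the deg($k$)NCG is not weakly acyclic. It has a best response cycle that no improving move leaves.*

*Proof.* Take a machine that never halts. The forced sequence is infinite, so it repeats a network. ∎

**Theorem 5.** *In the deg($k$)NCG, it is PSPACE-complete to decide whether improving moves can lead from a given network to an equilibrium. The same holds for best response moves.*

*Proof.* For membership, guess the moves one at a time. Best responses and equilibria can be checked in polynomial space by enumerating strategies, and Savitch's theorem applies.

For hardness, fix a linear-space Turing machine that halts on true quantified Boolean formulas and loops on false ones. A machine on a circular tape simulates each of its steps with a bounded number of sweeps, by marking the head position on the tape. Choose $n$ polynomial in the input length so that the tape is long enough, and apply Theorem 2 with $d=3$. ∎

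## 5 Conclusion

Where best responses can reach an equilibrium of the degree price game, the worst-case number of moves required is $2^{n^{3/2\pm o(1)}}$. Neither $k$-locality with $k\ge2$ nor the activation order reduces it. Both bounds reflect the fact that degree prices allow best-responding agents to keep about $n^{3/2}$ edges.

Our initial networks are specially constructed, and each move exchanges a constant number of edges larger than one. The lower bound therefore does not address single-edge moves, or natural initial networks such as trees. It also remains open whether the worst case is $2^{\Theta(n^{3/2})}$.
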